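# How many beds minimize the wait for a nurse? Bed caps in the Erlang-R queue with holding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Erlang-R model with holding, patients return repeatedly to $s$ nurses, at most $n$ patients are admitted at a time, and the others wait outside. We ask which $n$ gives admitted patients the shortest wait for a nurse. For every stable instance of this Markovian model, we prove that the wait is stochastically smaller than the Erlang-C wait of the unrestricted model. Yet the tightest stable cap need not be the best. Fix the nurses, their load and the return probability, and let the time between visits grow, so that the bed load $R$ tends to infinity. With $n=R+\gamma\sqrt R$, the reductions in delay probability and mean wait are, to first order, positive multiples of $\gamma g_{\rm HW}(\gamma)/\sqrt R$, where $g_{\rm HW}$ is the Halfin–Whitt function. In this limit the best cap is $R+\gamma^*\sqrt R+o(\sqrt R)$ with $\gamma^*\approx0.639$, whatever the fixed parameters.

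## 1 Introduction

Hospital units often limit the number of patients under treatment, partly to keep staff responsive to those already admitted. If the other patients wait for a bed, the limit removes no work from the nurses. It postpones work and later releases it, possibly faster than it arrived. It is therefore unclear whether such a limit helps the patients inside, and which limit helps them most.

**The Erlang-R model with holding.** We study these questions in the model of van Leeuwaarden, Mathijsen, Sloothaak and Yom-Tov [11]. Patients arrive in a Poisson stream of rate $\lambda$ at a unit with $s$ nurses and $n>s$ beds. If all beds are taken, they join a holding queue. An admitted patient is *needy* and requests a service of exponential duration with rate $\mu$. After service she leaves with probability $1-p$, where $0<p<1$. Otherwise she stays in her bed, is *content* for an exponential time with rate $\delta$, and makes a new request. Both queues are first-come-first-served, and all primitives are independent. The case $n=\infty$ is the open Erlang-R model [13], whose stationary waiting time is that of the $M/M/s$ (Erlang-C) queue.

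The heuristic approximation in [11, §6.2] gives a lower delay probability than the open model. In the example of [11, §6.3], the wait for a nurse increases with $n$. Together these suggest that the cap always helps and that the tightest stable cap helps most. We prove the first statement and show that the second fails in general.

### 1.1 Contributions

- For every stable system, the stationary wait of a request is stochastically smaller than the Erlang-C wait. The same holds for first requests and for return requests separately. The delay probability drops strictly, by at most the holding probability (Theorem 1).
- For fixed $\lambda,\mu,p,s$ and $\delta\to0$, we find the first-order reduction in waiting, uniformly over all stable $n$ (Theorem 2). It is a positive constant times an explicit function of the scaled number of beds.
- In that limit, the cap that minimizes the wait for a nurse follows a square-root rule with a universal constant (Corollary 3).

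These results concern the wait for a nurse. Time in the holding queue is not part of the objective.

## 2 Literature review

The restricted Erlang-R model was introduced in [11]; see also [6] and the revised manuscript [14]. The version with holding is a semi-open queueing network. Such networks generally lack a product form and are usually treated numerically or by approximation, starting with Avi-Itzhak and Heyman [2]. Otten et al. [8] obtain exact throughputs, and exact idle probabilities at constant-rate stations. These quantities do not depend on the cap.

Among comparison results, the closest we know is that of Spearman and Zazanis [10]: a closed line of exponential stations carries less work in process than the open line with the same throughput. A closed line has no outside backlog to release. For token-based throttles, Liu and Towsley [5] prove that smoothing is monotone in the token capacity, which contrasts with our Corollary 3. Jacobovic and Stiebel [4] show that admission control can raise congestion when customers react to the workload. Our model has no such reactions.

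Our proofs represent the stationary probability current of a planar Markov chain by a potential on the faces of its transition graph. This representation is classical; see [1] for its use with Markov chains and [9] for the relation between currents and failures of reversibility around cycles. We show that the potential has one sign in the holding model, and derive the waiting-time results from that fact. The limiting holding probability in Theorem 2 agrees with the formulas of Halfin and Whitt [3] and Whitt [12] for single-station queues.

## 3 Model and performance measures

### 3.1 Two-dimensional Markov process

Define

$$R_1=\frac{\lambda}{(1-p)\mu},\quad a=\frac{p\mu}{\delta},\quad R_2=aR_1,\quad R=R_1+R_2,\quad \theta=\frac p{1-p},\quad \rho=\frac{R_1}{s}.$$

Thus $R_1$ is the nurse load and $R$ is the bed load. The needy fraction of [11] is $r=1/(1+a)$.

Let $N$ be the total number of patients, including those holding, and let $Q_2$ be the number of content patients. The number of needy patients is $Q_1=(N\wedge n)-Q_2$. The process $(N,Q_2)$ has states $(\ell,k)$ with $0\le k\le\ell\wedge n$. We call $j=(\ell\wedge n)-k$ the *needy count* of the state.

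Put $b_j=j\wedge s$ and $c_k=k/a$. After division by $(1-p)\mu$, the rates out of $(\ell,k)$ are:

| to | $(\ell+1,k)$ | $(\ell-1,k)$ | $(\ell,k+1)$ | $(\ell,k-1)$ |
|---|---|---|---|---|
| rate | $R_1$ | $b_j$ | $\theta b_j$ | $\theta c_k$ |

Let $Q^c$ have the stationary law of the closed ward, the birth–death process on $\{0,\dots,n\}$ with birth rates $c_{n-j}$ and death rates $b_j$. By [11, Proposition 1], the holding model is stable if and only if

$$R_1<\mathbb E[Q^c\wedge s]=(n-\mathbb E Q^c)/a. \tag{1}$$

The equality is flow balance in the closed ward. Stability implies $R_1<s$ and $R<n$. We consider only stable systems in steady state, with stationary distribution $\pi$.

### 3.2 Performance measures

Write $b=b_{Q_1}$, $c=c_{Q_2}$ and $\mathbb E[X;A]=\mathbb E[X1_A]$, and set

$$F_j=\mathbb P(Q_1\ge j),\qquad B_j=\mathbb E[b;Q_1>j],\qquad G_j=\mathbb E[c;Q_1\ge j].$$

The holding probability is $\mathbb P({\rm hold})=\mathbb P(N\ge n)$. Let $W$, $W^{\rm new}$ and $W^{\rm ret}$ be the waits for a nurse of a typical request, a typical first request and a typical return request.

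Flow balance gives $\mathbb Eb=\mathbb Ec=R_1$. Regard an admission from the holding queue as a request made just after a service completion. Then requests that find $j$ other needy patients occur at the same rate as completions that leave $j$ behind. So a typical request finds at least $j$ others with probability $B_j/R_1$. For a return request this probability is $G_j/R_1$. A request that finds $j\ge s$ others waits for $j-s+1$ exponential phases of rate $s\mu$.

In the open model, a request finds at least $j\ge s$ others with probability $C\rho^{j-s}$, where $C=C(s,R_1)$ is the Erlang-C probability. Its wait $W^o$ satisfies $\mathbb P(W^o>t)=Ce^{-\mu(s-R_1)t}$.

### 3.3 Stochastic bounds

**Theorem 1.** *In every stable Erlang-R model with holding,*

$$W^{\rm new}\preceq_{\rm st}W\preceq_{\rm st}W^{\rm ret}\preceq_{\rm st}W^o,$$

*and*

$$C-\mathbb P({\rm hold})\le\mu(s-R_1)\,\mathbb E[W]\le\mathbb P(W>0)<C.$$

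The proof is in Appendix B. By [3], $C(s,R_1)\to g_{\rm HW}(\beta)$ when $R_1\to\infty$ and $(s-R_1)/\sqrt{R_1}\to\beta>0$, where

$$g_{\rm HW}(x)=\frac{\phi(x)}{\phi(x)+x\Phi(x)}$$

and $\phi,\Phi$ are the standard normal density and distribution function. Hence $\limsup\mathbb P(W>0)\le g_{\rm HW}(\beta)$ along every stable sequence in the two-fold Quality-and-Efficiency-Driven (QED) regime of [11].

**Managerial insight 1.** In this model, nurse staffing that meets a waiting target under Erlang-C also meets it under every stable bed cap.

## 4 QED regime for the beds

We now consider units with many beds per nurse. Fix $\lambda,\mu,p,s$ with $R_1<s$, and let $\delta\to0$. Then $r\to0$ and $R\to\infty$, while the law of $W^o$ stays fixed. Put $\gamma_n=(n-R)/\sqrt R$.

Let $\Theta(n)$ denote either $\mathbb E[W]$ or $\mathbb P(W>t)$, for a fixed $t\ge0$, in the system with $n$ beds. Let $\Theta^o$ be the same measure for $W^o$.

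**Theorem 2.** *Fix $\lambda,\mu,p,s$ with $R_1<s$, and fix the measure $\Theta$. There is a constant $\kappa\in(0,\infty)$ such that*

$$\lim_{\delta\to0}\ \sup_{n\ \mathrm{stable}}\Big|\sqrt R\,\big(\Theta^o-\Theta(n)\big)-\kappa\,\gamma_n\,g_{\rm HW}(\gamma_n)\Big|=0 .$$

*If $\delta\to0$ and $\gamma_n\to\gamma\in(0,\infty)$, then the system is eventually stable and $\mathbb P({\rm hold})\to g_{\rm HW}(\gamma)$.*

The proof is in Appendix C. It shows that the first-order gain arises in states where $N$ is within a bounded distance of $n$. The probability of these states is proportional to $\gamma g_{\rm HW}(\gamma)/\sqrt R$. A loose cap is seldom reached, and under a very tight cap the holding queue is seldom short. Both extremes therefore give little gain.

The constant $\kappa$ is expressed in (16) through the invariant measure of a random walk in the quarter plane. We have no closed form for it, but its value does not affect the best cap to the order considered.

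## 5 Dimensioning

Let $\gamma^*\approx0.639$ be the unique positive solution of $g_{\rm HW}(\gamma)=\gamma^2$.

**Corollary 3.** *In the setting of Theorem 2, the following hold as $\delta\to0$.*

*(a) The measure $\Theta(n)$ has a minimizer among the stable $n$, and every minimizer satisfies*
$$n^*=R+\gamma^*\sqrt R+o(\sqrt R).$$
*Its holding probability tends to $(\gamma^*)^2\approx0.408$.*

*(b) Fix $0<\gamma'<\gamma''\le\gamma^*$. For small $\delta$, increasing the number of beds from $\lceil R+\gamma'\sqrt R\rceil$ to $\lceil R+\gamma''\sqrt R\rceil$ strictly lowers $\mathbb P(W>0)$, $\mathbb E[W]$ and $\mathbb P({\rm hold})$.*

*Proof.* The function

$$\frac1{\gamma g_{\rm HW}(\gamma)}=\frac1\gamma+\frac{\Phi(\gamma)}{\phi(\gamma)}=\frac1\gamma+\int_0^\infty e^{\gamma u-u^2/2}\,du$$

is strictly convex on $(0,\infty)$ and diverges at both ends. Its derivative is $1/g_{\rm HW}(\gamma)-1/\gamma^2$. So $\gamma g_{\rm HW}(\gamma)$ increases strictly from $0$ to its maximum at $\gamma^*$, and then decreases strictly to $0$.

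For fixed $\delta$, Theorem 1 gives $\Theta(n)\le\Theta^o$, and (10) and (12) below give $\Theta(n)\to\Theta^o$ as $n\to\infty$. Hence a minimizer exists. The remaining claims follow from Theorem 2 and the strict monotonicity of $g_{\rm HW}$. ∎

**Managerial insight 2.** When content periods are sufficiently long, a very tight cap is worse than a moderate one both for the chance of finding a bed and for the wait for a nurse.

## 6 Conclusions and future research

A stable bed cap shortens the wait for a nurse, but this benefit need not grow as the cap is tightened. The effect in Theorem 2 has order $R^{-1/2}$, and we have not quantified how small $r$ must be for it to dominate. It does not conflict with the increasing curves in [11, §6.3], where $r=0.25$.

Two questions remain open here. One is the location of the best cap when $s\to\infty$ with $r$ fixed. The other is whether the mean wait at a patient's $i$-th visit is at most $\mathbb E[W^o]$ for each $i$.

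## References

[1] F. Ariaei, Z. Askarzadeh, Y. Chen and T.T. Georgiou. Macroscopic network circulation for planar graphs. arXiv:2004.02053, 2020.

[2] B. Avi-Itzhak and D.P. Heyman. Approximate queuing models for multiprogramming computer systems. *Operations Research*, 21:1212–1230, 1973.

[3] S. Halfin and W. Whitt. Heavy-traffic limits for queues with many exponential servers. *Operations Research*, 29:567–588, 1981.

[4] R. Jacobovic and D. Stiebel. When does admission control reduce congestion? A stochastic ordering approach. arXiv:2607.29439, 2026.

[5] Z. Liu and D. Towsley. Burst reduction properties of rate-control throttles: departure process. INRIA research report, HAL inria-00074556.

[6] B.W.J. Mathijsen. *Asymptotic dimensioning of stochastic service systems*. PhD thesis, arXiv:1706.09440, 2017.

[7] J.R. Norris. *Markov Chains*. Cambridge University Press, 1997.

[8] S. Otten, R. Krenzler, L. Xie, H. Daduna and K. Kruse. Lost-customers approximation of semi-open queueing networks with backordering. arXiv:1912.01782, 2019.

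[9] J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Reviews of Modern Physics*, 48:571–585, 1976.

[10] M.L. Spearman and M.A. Zazanis. Push and pull production systems: issues and comparisons. *Operations Research*, 40:521–532, 1992.

[11] J.S.H. van Leeuwaarden, B.W.J. Mathijsen, F. Sloothaak and G.B. Yom-Tov. The restricted Erlang-R queue: finite-size effects in service systems with returning customers. arXiv:1612.07088, 2016.

[12] W. Whitt. Heavy-traffic limits for the $G/H_2^*/n/m$ queue. *Mathematics of Operations Research*, 30:1–27, 2005.

[13] G.B. Yom-Tov and A. Mandelbaum. Erlang-R: a time-varying queue with reentrant customers, in support of healthcare staffing. *Manufacturing & Service Operations Management*, 16:283–299, 2014.

[14] G.B. Yom-Tov, F. Sloothaak and J.S.H. van Leeuwaarden. The restricted Erlang-R queue: finite-size effects in service systems with returning customers. Revised manuscript, 2026.

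## Appendix A. The stationary current

Write $b(\ell,k)=b_j$ for a state with needy count $j$. Extend $\pi$ and $b(\cdot,\cdot)$ by zero to $\mathbb Z^2$. The net flows in the two coordinate directions are

$$I(\ell,k)=R_1\pi(\ell,k)-b(\ell+1,k)\pi(\ell+1,k),$$
$$J(\ell,k)=\theta\big[b(\ell,k)\pi(\ell,k)-c_{k+1}\pi(\ell,k+1)\big].$$

Define $\psi(\ell,k)=\sum_{k'>k}I(\ell,k')$. Call a state a *cell* if its needy count is positive. On a cell with needy count $j$, put

$$\begin{aligned}\mathcal Lf(\ell,k)={}&b_j\,[f(\ell,k-1)-f(\ell,k)]+c_{k+1}\,[f(\ell,k+1)-f(\ell,k)]\\&+\frac{b_j}\theta\,[f(\ell+1,k)-f(\ell,k)]+\frac{R_1}\theta\,[f(\ell-1,k)-f(\ell,k)].\end{aligned}$$

All four coefficients are positive. This gives a *minimum principle*: if $f$ has a minimum at a cell where $\mathcal Lf\le0$, then $f$ takes the same value at the four neighbors.

**Lemma 1.** *The function $\psi$ is summable, strictly positive on cells, and zero elsewhere. It satisfies*

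$$I(\ell,k)=\psi(\ell,k-1)-\psi(\ell,k),\qquad J(\ell,k)=\psi(\ell,k)-\psi(\ell-1,k), \tag{2}$$

*and, on cells,*

$$\mathcal L\psi(\ell,k)=-c_{k+1}\,\pi(\ell+1,k+1)\,1\{\ell\ge n,\ j\le s\}. \tag{3}$$

*Proof.* The balance equations read

$$I(\ell,k)-I(\ell-1,k)+J(\ell,k)-J(\ell,k-1)=0 .$$

Summing over all $k$ shows that $\sum_kI(\ell,k)$ does not depend on $\ell$, so it is zero. Hence $\psi$ vanishes off the cells. It is summable because $\sum|\psi|\le n\sum|I|<\infty$. The first identity in (2) is immediate. The second follows by summing the balance equations over $k'>k$.

By (2),

$$\mathcal L\psi(\ell,k)=b_jI(\ell,k)-c_{k+1}I(\ell,k+1)+\frac{b_j}\theta J(\ell+1,k)-\frac{R_1}\theta J(\ell,k).$$

The terms in $\pi(\ell,k)$, $\pi(\ell+1,k)$ and $\pi(\ell,k+1)$ cancel, leaving

$$-c_{k+1}\,[b_j-b(\ell+1,k+1)]\,\pi(\ell+1,k+1).$$

The needy count of $(\ell+1,k+1)$ is $j$ if $\ell<n$ and $j-1$ otherwise. This gives (3).

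If $\psi$ had a negative value, it would attain a negative minimum. The minimum principle would carry that value in the $k$-direction to a point that is not a cell, which is impossible. So $\psi\ge0$. A zero at one cell would spread to all cells, contradicting (3) at $(n,n-1)$. ∎

Let $\Psi_j$ be the sum of $\psi$ over the states with needy count $j$. Let $\Lambda_j$ be the part of that sum with $\ell<n$. Define

$$D_j=R_1F_j-B_j,\qquad Z_j=R_1F_j-G_j=\mathbb E[R_1-c;Q_1\ge j],\qquad T_j=\sum_{j<i\le s}Z_i,$$

$$\Gamma_j=\sum_{i>j}\Psi_i+\sum_{\ell<n}(n-\ell)\,\psi(\ell,\ell-j),\qquad \varepsilon_j=(c_{n-j}-R_1)\frac{\Lambda_j}\theta+\frac{\Gamma_j}a .$$

Note that $D_0=Z_0=\Lambda_0=0$, and that $D_j=Z_j=0$ for $j>n$.

**Lemma 2.** *For $0\le j\le n$,*

$$D_j-Z_j=G_j-B_j=\Lambda_j/\theta, \tag{4}$$
$$D_j=b_j\,\mathbb P(Q_1=j,N>n)-\Psi_j, \tag{5}$$
$$b_jZ_{j+1}+T_j=\mathbb E[b(R_1-c);Q_1>j]=c_{n-j}Z_j+\varepsilon_j. \tag{6}$$

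*Proof.* Sum $J$ over the states with needy count above $j$, that is, over $0\le k<n-j$ and $\ell>k+j$. By definition the sum is $\theta(B_j-G_j)$. By (2) it telescopes in $\ell$ to $-\Lambda_j$. This proves (4).

Next let $(\ell,k)$ range over the states with needy count at least $j$. Then $(\ell+1,k)$ ranges over $\{Q_1>j\}\cup\{Q_1=j,N>n\}$. So the sum of $I(\ell,k)$ is $D_j-b_j\mathbb P(Q_1=j,N>n)$. It also telescopes in $k$ to $-\Psi_j$, which proves (5).

Now sum $(c_k-c_{n-j})I(\ell,k)$ over the same states. The weight vanishes on $\{Q_1=j,N>n\}$, so the sum equals

$$R_1G_j-\mathbb E[bc;Q_1>j]-c_{n-j}D_j .$$

For fixed $\ell$, put $m=(\ell\wedge n)-j$. Summation by parts shows that level $\ell$ contributes

$$\frac1a\sum_{k<m}\psi(\ell,k)+\frac{(n-\ell)^+}a\,\psi(\ell,m).$$

Thus the sum also equals $\Gamma_j/a$. Together with (4), this gives the second equality in (6). The first follows from

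$$b\,1\{Q_1>j\}=b_j1\{Q_1\ge j+1\}+\sum_{j<i\le s}1\{Q_1\ge i\}.\qquad∎$$

## Appendix B. Proof of Theorem 1

**Lemma 3.** *We have $T_j\ge0$ for $0\le j\le s$, and $Z_j\ge0$ for $j\ge s$.*

*Proof.* Each $j\le n$ falls under one of two cases.

- If $c_{n-j}\ge R_1$, then $\varepsilon_j\ge0$ by Lemma 1.
- If $c_{n-j}<R_1$, then $c<R_1$ on $\{Q_1\ge j\}$. Hence $Z_i\ge0$ for all $i\ge j$.

Suppose the minimum of $T_0,\dots,T_s$ is negative and is attained at $j$. Since $T_s=0$, we have $j<s$ and $Z_{j+1}=T_j-T_{j+1}\le0$. Also $Z_j\ge0$, because $Z_0=0$ and $Z_j=T_{j-1}-T_j$ for $j\ge1$. In the first case, (6) gives

$$T_j=c_{n-j}Z_j+\varepsilon_j-b_jZ_{j+1}\ge0 .$$

In the second case $T_j\ge0$ directly. Both are contradictions.

In particular $Z_s=T_{s-1}\ge0$. For $j\ge s$, equation (6) reads $sZ_{j+1}=c_{n-j}Z_j+\varepsilon_j$. The same two cases give $Z_{j+1}\ge0$ by induction. ∎

**The delay probability.** Let $e_{-1}=0$ and

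$$e_j=\sum_{i\ge0}j(j-1)\cdots(j-i+1)\,R_1^{-i},\qquad j\ge0 .$$

These are the reciprocal Erlang-B probabilities, and $R_1e_j=R_1+je_{j-1}$. Put $w_j=e_j-e_{j-1}$ for $j\ge1$. Falling factorials are convex on the nonnegative integers, so $0<w_1\le\dots\le w_s$. The Erlang-C formula says that

$$1/C=1+(s-R_1)e_{s-1}/R_1=w_s .$$

Since $D_0=0$,

$$\sum_{j=1}^sw_jD_j=\sum_{j=0}^s(e_j-e_{j-1})D_j=\mathbb E\big[R_1e_{Q_1\wedge s}-b\,e_{(Q_1-1)\wedge s}\big].$$

The integrand equals $R_1$ on $\{Q_1\le s\}$ and $R_1-sw_s$ on $\{Q_1>s\}$. As $B_s=sF_{s+1}$, we obtain

$$R_1C-B_s=C\sum_{j=1}^sw_jD_j. \tag{7}$$

Subtract $G_s-B_s=Cw_s\Lambda_s/\theta$ and use (4). This gives

$$R_1C-G_s\ge C\sum_{j=1}^sw_jZ_j=C\Big[w_1T_0+\sum_{j=1}^{s-1}(w_{j+1}-w_j)T_j\Big]\ge0 .$$

Since $n>s$, we have $\Lambda_s\ge\psi(s,0)>0$. Therefore $\mathbb P(W>0)=B_s/R_1<G_s/R_1\le C$.

**The waiting-time distribution.** For $j\ge s$, Lemma 3 and (4) give

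$$B_{j+1}\le G_{j+1}\le R_1F_{j+1}=\rho B_j\le\rho G_j. \tag{8}$$

Hence $B_j\le G_j\le R_1C\rho^{j-s}$ for all $j\ge s$. By §3.2, $W\preceq_{\rm st}W^{\rm ret}\preceq_{\rm st}W^o$. The law of $W$ is the mixture of those of $W^{\rm new}$ and $W^{\rm ret}$ with weights $1-p$ and $p$. So also $W^{\rm new}\preceq_{\rm st}W$.

**The size of the gain.** Each measure $\Theta$ of §4 has the form $R_1^{-1}\sum_{i\ge0}q_iB_{s+i}$. Here $q_i=1/(s\mu)$ for the mean, and $q_i=e^{-s\mu t}(s\mu t)^i/i!$ for $\mathbb P(W>t)$. In particular, (8) gives $\mu(s-R_1)\mathbb E[W]\le\mathbb P(W>0)$.

Starting from (7), iterate the identity $B_{j+1}=\rho B_j-D_{j+1}$, valid for $j\ge s$. This yields

$$\Theta^o-\Theta(n)=\sum_{j\ge1}\omega_jD_j,\qquad \omega_j=\frac{Cw_{j\wedge s}}{R_1}\sum_{i\ge0}q_{i+(j-s)^+}\,\rho^i. \tag{9}$$

The weights $\omega_j$ are nonnegative, bounded, and independent of $n$ and $\delta$. Moreover $\omega_1>0$.

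By (5), $\sum_jD_j^+\le\mathbb E[b;N>n]=R_1\mathbb P({\rm hold})$. For the mean we have $\omega_j\le1/(R_1\mu(s-R_1))$, so (9) gives

$$C-\mu(s-R_1)\mathbb E[W]\le\mathbb P({\rm hold}).$$

This proves Theorem 1. ∎

We record one more consequence of (9) and Theorem 1. For every measure $\Theta$,

$$0\le\Theta^o-\Theta(n)\le R_1\,(\sup\nolimits_j\omega_j)\,\mathbb P({\rm hold}). \tag{10}$$

## Appendix C. Proof of Theorem 2

Put $\sigma=\sqrt{R_2}$, so that $\sigma^2=aR_1$ and $\sigma/\sqrt R\to1$. Throughout, $a$ is large, and $K$ denotes constants independent of $n$ and $\delta$.

It suffices to take a sequence of stable systems with $\delta\to0$ and $\gamma_n\to\gamma\in[0,\infty]$, and to show along a subsequence that $\sigma(\Theta^o-\Theta(n))\to\kappa\gamma g_{\rm HW}(\gamma)$. We read this limit as $0$ if $\gamma=\infty$. By (4) and (9), we must determine the limits of $\sigma\Lambda_j$ and $\sigma Z_j$.

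### C.1 A priori bounds

By (2), $\sum_\ell J(\ell,k)=0$. Hence $\mathbb E[b;Q_2=k]=\mathbb E[c;Q_2=k+1]$, and so $\mathbb E[cQ_2]=a\mathbb E[bc]+R_1$. Equation (6) at $j=0$ gives $\mathbb E[bc]=R_1^2-\Gamma_0/a$. Consequently $\operatorname{Var}Q_2=a(R_1-\Gamma_0)$, where $\Gamma_0=\sum\psi$.

Combining this with (5) and with $D_j\ge0$ for $j\ge s$, we obtain

$$\operatorname{Var}Q_2\le\sigma^2,\qquad \sum\psi\le R_1,\qquad F_j\le\rho^{j-s}\ \text{ and }\ \Psi_j\le s\,\mathbb P(Q_1=j)\quad(j\ge s). \tag{11}$$

In particular, the moments of $Q_1$ are bounded. Markov's inequality applied to $(Q_1+Q_2-R_2)^2$ gives

$$\mathbb P({\rm hold})\le K\sigma^2/(n-R_2)^2\le K/\gamma_n^2. \tag{12}$$

Sum $J$ over all levels above $\ell$ and use $\mathbb E[b;N>\ell]=R_1\mathbb P(N\ge\ell)$. This gives

$$\tau_\ell:=R_1\mathbb P(N=\ell)+\frac1\theta\sum_k\psi(\ell,k)=\mathbb E[c-R_1;N>\ell]\le\frac{R_1}\sigma\sqrt{\mathbb P(N>\ell)}, \tag{13}$$

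where the last step is the Cauchy–Schwarz inequality. Thus $\mathbb P(N=\ell)\le1/\sigma$ for every $\ell$.

Fix $\bar c\in(R_1,s)$ and $\xi\in(\bar c/s,1)$. If $c_n>\bar c$ along the sequence, then $\gamma=\infty$, and (10) and (12) give $\Theta^o-\Theta(n)=O(1/a)=o(1/\sigma)$, as required. **From now on we assume $c_n\le\bar c$.** This holds eventually if $\gamma<\infty$, since then $c_n\to R_1$.

When $c_n\le\bar c$, the closed ward is dominated by an $M/M/s$ queue with load $\bar c$, so $\mathbb EQ^c\le K$. By (1), every sequence with $\gamma_n\to\gamma\in(0,\infty)$ is therefore eventually stable.

**Lemma 4.** *There is an $\alpha\in(0,1)$, independent of $n$ and $\delta$, such that at every state with needy count $j$,*

$$\sigma\pi(\ell,k)\le K\xi^j,\qquad\text{and, if }\ell\le n,\qquad\sigma\psi(\ell,k)\le K\alpha^{n-\ell}\xi^j .$$

*Proof.* Let $V(\ell,k)=\xi^{n-k}+\xi^{\ell-k}$, so that $\xi^j\le V\le2\xi^j$. At a state with $j>s$, the balance equation is

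$$\begin{aligned}(R_1+s+\theta s+\theta c_k)\,\pi(\ell,k)={}&R_1\pi(\ell-1,k)+s\pi(\ell+1,k)\\&+\theta s\pi(\ell,k-1)+\theta c_{k+1}\pi(\ell,k+1).\end{aligned}$$

Substitute $\xi^{n-k}$ for $\pi$. The right side minus the left side is $\xi^{n-k}$ times

$$\theta\big[(1-\xi)(c_k/\xi-s)+1/(a\xi)\big],$$

which is negative for large $a$. For $\xi^{\ell-k}$, this factor has the further negative term $(1-\xi)(R_1/\xi-s)$.

The ratio $\pi/V$ tends to $0$ as $\ell\to\infty$, so it attains its maximum. By these strict inequalities, it does so at a state with $j\le s$. There $\pi/V\le\xi^{-s}/\sigma$, which proves the first bound.

It follows that

$$\psi(n,k)=-\sum_{k'\le k}I(n,k')\le s\sum_{k'\le k}\pi(n+1,k')\le K\xi^{n-k}/\sigma .$$

Now put $d_i=(s\xi)^i/(b_1\cdots b_i)$ and $v_j=\sum_{i\ge j}d_i$. Both $d_j/\xi^j$ and $v_j/\xi^j$ lie between positive constants. Let $\tilde V(\ell,k)=\alpha^{n-\ell}v_{\ell-k}$. On cells with $\ell<n$, the relation $b_jd_j=s\xi d_{j-1}$ gives

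$$\alpha^{\ell-n}\mathcal L\tilde V\le-(1+1/\theta)(s\xi-\bar c)\,d_{j-1}+(s/\theta)(\alpha^{-1}-1)\,v_{j+1}.$$

Choose $\alpha$ so close to $1$ that the right side is nonpositive for all $j\ge1$. By (3), $\mathcal L\psi=0$ on these cells. For large $K$, the function $K\tilde V/\sigma-\psi$ is nonnegative at level $n$ and at the adjacent points that are not cells. The minimum principle makes it nonnegative on all cells with $\ell<n$. ∎

### C.2 The holding probability

**Lemma 5.** *If $\gamma<\infty$, then $\mathbb P({\rm hold})\to g_{\rm HW}(\gamma)$. For every $\gamma\in[0,\infty]$,*

$$\sigma\tau_n\to R_1\gamma g_{\rm HW}(\gamma). \tag{14}$$

*Proof.* For $\gamma=\infty$, (14) follows from (12) and (13). Let $\gamma<\infty$ and put $U=(Q_2-R_2)/\sigma$. Then $\mathbb EU=0$ and $\mathbb EU^2\le1$. So the laws of $U$ are tight, and every limit law $\eta$ has mean zero and is supported on $(-\infty,\gamma]$.

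Take a smooth $f$ with compact support in $(-\infty,\gamma)$, and set $h(k)=\sigma f((k-R_2)/\sigma)$. Summing $h(k)I(\ell,k)$ over all states gives

$$\mathbb E\big[R_1h(Q_2)-c\,h(Q_2-1)\big]=\sum_{\ell,k}\psi(\ell,k)\,[h(k+1)-h(k)].$$

Since $c=R_1(1+U/\sigma)$, the left side is $R_1\mathbb E[f'(U)-Uf(U)]+o(1)$.

On the right, the increments of $h$ are bounded, and they vanish unless $n-k\ge\zeta\sigma$ for some fixed $\zeta>0$. Cells with $\ell<n$ contribute $O(1/\sigma)$ by Lemma 4. The other contributing cells have $j\ge\zeta\sigma$, so they contribute $o(1)$ by (11).

Thus $\eta'+u\eta=0$ in the sense of distributions on $(-\infty,\gamma)$. So $\eta$ has density $A\phi$ there, for some constant $A$, and an atom of mass $1-A\Phi(\gamma)$ at $\gamma$. Mean zero means $A\phi(\gamma)=\gamma(1-A\Phi(\gamma))$, so the atom has mass $g_{\rm HW}(\gamma)$.

The variable $((N\wedge n)-R_2)/\sigma=U+Q_1/\sigma$ has the same limit law. Also, (13) gives $\mathbb P(n-\zeta\sigma\le N<n)\le\zeta$ for every $\zeta>0$. Hence $\mathbb P(N\ge n)\to g_{\rm HW}(\gamma)$.

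Finally, $c=c_n-Q_1/a$ on $\{N>n\}$, while $\sigma(c_n-R_1)\to R_1\gamma$ and $\mathbb P(N=n)\to0$. Now (14) follows from (13). ∎

### C.3 The process near the cap

Use the coordinates $(x,y)=(\ell-k,n-k)$. Then $j=x\wedge y$ and $\ell-n=x-y$. By Lemma 4, we may pass to a subsequence along which $c_n\to c_\infty\in[R_1,\bar c]$ and $\sigma\pi\to\nu$ pointwise on $\mathbb N_0^2$, with

$$0\le\nu(x,y)\le K\xi^{x\wedge y}.$$

Each balance equation has finitely many terms. Hence $\nu$ is invariant for the irreducible chain on $\mathbb N_0^2$ with these rates:

| step | $(1,0)$ | $(-1,0)$ | $(1,1)$ | $(-1,-1)$ |
|---|---|---|---|---|
| rate | $R_1$ | $b_{x\wedge y}$ | $\theta c_\infty$ | $\theta b_{x\wedge y}$ |

Likewise, $\sigma\psi$ converges pointwise to

$$\psi_\nu(x,y)=\sum_{i=1}^{x\wedge y}\Big[R_1\nu(x-i,y-i)-b_{(x-i+1)\wedge(y-i)}\,\nu(x-i+1,y-i)\Big].$$

Lemma 4 and dominated convergence give

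$$\begin{aligned}\sigma\tau_n&\to\tau(\nu):=\sum_{j\ge0}\big[R_1\nu(j,j)+\psi_\nu(j,j)/\theta\big],\\ \sigma\Lambda_j&\to\Lambda_j(\nu):=\sum_{y>j}\psi_\nu(j,y).\end{aligned} \tag{15}$$

The second convergence holds in $\ell^1$ as a sequence in $j$. Both limits are linear in $\nu$.

If $\gamma\in\{0,\infty\}$, then (14) forces $\nu(0,0)=0$, and irreducibility gives $\nu=0$. If $0<\gamma<\infty$, then $c_\infty=R_1$ and $\tau(\nu)>0$, so $\nu$ is strictly positive.

**Lemma 6.** *The limiting chain with $c_\infty=R_1$ is recurrent.*

*Proof.* Take the positive invariant measure $\nu$ obtained from a sequence with $\gamma=1$. Start the chain at $o=(0,0)$, and let $\mathcal G(o,z)$ be the expected total time spent at $z$. Let $\hat{\mathcal G}$ be the same quantity for the time reversal with respect to $\nu$. Then

$$\nu(o)\,\mathcal G(o,z)=\nu(z)\,\hat{\mathcal G}(z,o)\le\nu(z)\,\hat{\mathcal G}(o,o)=\nu(z)\,\mathcal G(o,o).$$

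The function $M=\theta x-(1+\theta)y$ has zero drift at every state, so it defines a martingale $M_t$. The drift of $|M|$ is bounded and vanishes outside the strip $S=\{|M|\le1+\theta\}$. For each $y$, this strip contains a bounded number of points, and they satisfy $x\ge y-K$. Hence $\nu(S)<\infty$.

If the chain were transient, the expected time in $S$ would be finite. Dynkin's formula would give $\sup_t\mathbb E|M_t|<\infty$, so $M_t$ would converge almost surely. But $M_t$ jumps by $\theta$ at the constant rate $R_1$, a contradiction. ∎

An irreducible recurrent chain has a unique invariant measure up to a scalar [7, Theorem 3.5.2]. Let $\nu^*$ be the one for this chain with $\tau(\nu^*)=R_1$. It depends only on $s$, $R_1$ and $p$. By (14) and (15), $\nu=\gamma g_{\rm HW}(\gamma)\,\nu^*$ in every case. Therefore

$$\frac\sigma\theta\sum_j\omega_j\Lambda_j\to\kappa\,\gamma g_{\rm HW}(\gamma),\qquad \kappa:=\frac1\theta\sum_{j\ge1}\omega_j\Lambda_j(\nu^*)<\infty. \tag{16}$$

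To see that $\kappa>0$, note that $\psi_{\nu^*}$ is nonnegative and satisfies the limit of (3). If $\psi_{\nu^*}(1,2)=0$, the minimum principle gives zeros at $(2,2)$, then at $(1,1)$, and then at all neighbors of $(1,1)$. But the right side of the limiting equation at $(1,1)$ is $-R_1\nu^*(1,0)<0$. So $\Lambda_1(\nu^*)>0$. Since $\omega_1>0$, we get $\kappa>0$.

### C.4 The remainder

By (4), (9) and (16), it remains to show that $\sigma\sum_j|Z_j|\to0$.

Lemma 4 and (11) give

$$\sum_j\Gamma_j=\sum_ii\Psi_i+\sum_{\ell<n}\sum_k(n-\ell)\psi(\ell,k)\le K,\qquad \sum_jj\Lambda_j\le K .$$

Since $|c_{n-j}-R_1|\le c_n-R_1+j/a$, it follows that

$$\sigma\sum_j|\varepsilon_j|\le\frac{c_n-R_1}\theta\,\sigma\sum_j\Lambda_j+\frac{K\sigma}a .$$

The last term tends to zero. If $\gamma<\infty$, then $c_n-R_1\to0$ and $\sigma\sum_j\Lambda_j$ is bounded. If $\gamma=\infty$, then $c_n-R_1$ is bounded and $\sigma\sum_j\Lambda_j\to0$ by (15). In both cases $\sigma\sum_j|\varepsilon_j|\to0$.

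Equations (6) for $0\le j<s$ form a linear system for $Z_1,\dots,Z_s$, with right sides $\varepsilon_j$ and coefficients $c_{n-j}\in[0,\bar c]$. Consider the homogeneous system with arbitrary coefficients in $[0,\bar c]$. The minimum argument of Lemma 3, applied to a solution and to its negative, shows that all $T_j$ vanish, and hence all $Z_j$ vanish. So the system is invertible. By compactness of $[0,\bar c]^s$, its inverse is uniformly bounded.

For $j\ge s$, (6) gives

$$|Z_{j+1}|\le(\bar c/s)\,|Z_j|+|\varepsilon_j|/s .$$

Since $\bar c<s$, we conclude that $\sum_j|Z_j|\le K\sum_j|\varepsilon_j|=o(1/\sigma)$. This proves Theorem 2. ∎
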